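\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\TE}{\mathcal{T}_{x\to y}}
\newcommand{\TEbar}{\overline{\mathcal{T}}_{x\to y}}
\newcommand{\Ord}{\mathrm{O}}

\begin{document}

\title{Transfer entropy inequalities for finite bipartite systems:\\
a short proof in the stationary state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a stationary Markov jump process on a finite bipartite system, Hartich, Barato and Seifert showed that the entropy reduction of one subsystem is a tighter bound on the heat it extracts than either the transfer entropy to the other subsystem or the heat dissipated by the latter. We give a short proof of this result under the same assumptions. One line of entropy relations bounds the transfer entropy, for any length of the history, by the difference between two entropies of a single time step. Their jump terms cancel exactly, and the derivative of what remains is the entropy reduction. No probability that depends on the history has to be expanded. For a four state system we also prove that transfer entropy and dissipated heat occur in either order, as had been observed numerically.
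\end{abstract}

\section{Introduction}

Maxwell's demon draws work from a single heat bath by acting on what it has observed \cite{leff03}. For feedback driven systems, this idea has become a quantitative extension of the second law \cite{cao09,saga12,ito13}, in which the extracted work is limited by the transfer entropy \cite{schr00} from the system to the controller.

In an autonomous description, the system $x$ and the demon $y$ are two parts of one Markov process \cite{alla09,hart14,horo14}. Hartich, Barato and Seifert \cite{hart14} studied the stationary state of a jump process with finitely many states in which $x$ and $y$ never jump together. Their main result is the chain of inequalities
\begin{equation}
-\sigma_x\le h_x\le
\begin{cases}
\sigma_y,\\
\TE\le\TEbar .
\end{cases}
\label{main}
\end{equation}
Here $\sigma_x$ and $\sigma_y$ are the rates at which the subsystems pass entropy to the medium, and $h_x$ is the rate of entropy reduction of $x$ due to $y$, also called learning rate or information flow. The transfer entropy rate $\TE$ is conditioned on the whole history of $y$, and $\TEbar$ on its present state only. The difficult step is $h_x\le\TE$, because $y$ alone is not Markovian and no general closed formula for $\TE$ is known. This inequality later led to the notion of sensory capacity \cite{hart16}.

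In related work, the weaker inequality $h_x\le\TEbar$ was obtained for diffusion processes in \cite{alla09}. Horowitz and Sandberg \cite{hosa14} noted that the proof of \cite{hart14} carries over to such processes, and Ch\'etrite {\sl et al.}\ \cite{chet19} extended the inequalities to systems that are not bipartite. The work closest to ours is that of Ito \cite{ito16}, who related the information flow to the difference between the transfer entropies of the forward and the backward time series. The idea of reading the time series backwards, which we also use, is taken from there.

In the present paper we prove (\ref{main}) in the setting of \cite{hart14}, using only the chain rule for entropy, the fact that conditioning does not increase entropy, and first order Taylor expansions. The proof of $h_x\le\TE$ consists of the four equations (\ref{key})--(\ref{deriv}). It applies to each finite length of the history, with an error in the time step that does not depend on this length.

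We proceed as follows. Sec.~\ref{sec2} contains the definitions and the two thermodynamic inequalities. The transfer entropy is bounded from above in Sec.~\ref{sec3} and from below in Sec.~\ref{sec4}. This completes the proof, which we then compare with earlier ones. In Sec.~\ref{sec5} we show that $\sigma_y$ and $\TE$ are not ordered, and Sec.~\ref{sec6} is the conclusion. Two appendices, which the proof of (\ref{main}) does not use, treat the existence of the continuous time limit and the fluctuation relation for transfer entropy from \cite{hart14}.

\section{Bipartite systems and entropy production}
\label{sec2}

\subsection{Basic definitions}

The process $z=(x,y)$ has finitely many states $(\alpha,i)$. It jumps from $(\alpha,i)$ to $(\beta,i)$ at rate $w_i^{\alpha\beta}$ and from $(\alpha,i)$ to $(\alpha,j)$ at rate $w_{ij}^\alpha$. Bipartite means that there are no other transitions. We fix a stationary distribution $P_i^\alpha$. States with $P_i^\alpha=0$ are never visited and are left out of all sums, as are transitions with rate zero.

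The entropy flows to the medium are
\begin{equation}
\sigma_x\equiv\sum_{i,\alpha}\sum_{\beta\ne\alpha}P_i^\alpha w_i^{\alpha\beta}\ln\frac{w_i^{\alpha\beta}}{w_i^{\beta\alpha}},
\qquad
\sigma_y\equiv\sum_{i,\alpha}\sum_{j\ne i}P_i^\alpha w_{ij}^{\alpha}\ln\frac{w_{ij}^{\alpha}}{w_{ji}^{\alpha}}.
\end{equation}
Under local detailed balance with $k_BT=1$ they are rates of dissipated heat. The two kinds of jumps change the Shannon entropy of the system at the rates
\begin{equation}
h_x\equiv\sum_{i,\alpha}\sum_{\beta\ne\alpha}P_i^\alpha w_i^{\alpha\beta}\ln\frac{P_i^\alpha}{P_i^\beta},
\qquad
h_y\equiv\sum_{i,\alpha}\sum_{j\ne i}P_i^\alpha w_{ij}^{\alpha}\ln\frac{P_i^\alpha}{P_j^\alpha}.
\end{equation}
In $h_x+h_y$, the coefficient of $\ln P_i^\alpha$ is the net probability flow out of $(\alpha,i)$, which vanishes by stationarity. Hence
\begin{equation}
h_x=-h_y.
\label{balance}
\end{equation}

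\subsection{Second law for each subsystem}

The thermodynamic inequalities in (\ref{main}) have a standard proof \cite{hart14,horo14,dian14}. Pairing each transition with its reverse gives
\begin{equation}
\sigma_x+h_x=\sum_i\sum_{\alpha<\beta}\bigl(P_i^\alpha w_i^{\alpha\beta}-P_i^\beta w_i^{\beta\alpha}\bigr)
\ln\frac{P_i^\alpha w_i^{\alpha\beta}}{P_i^\beta w_i^{\beta\alpha}}\ge0,
\end{equation}
since the two factors of each term have the same sign. If an $x$ transition has no reverse, then $\sigma_x=+\infty$ and the inequality is trivial. Exchanging $x$ and $y$ gives $\sigma_y+h_y\ge0$. With (\ref{balance}) we obtain
\begin{equation}
-\sigma_x\le h_x\le\sigma_y.
\label{thermo}
\end{equation}

\section{Transfer entropy and its upper bound}
\label{sec3}

Following \cite{hart14}, we discretize time with a step $\tau$. In one step a transition with rate $w$ occurs with probability $w\tau$, and with the remaining probability the state stays the same. We take $\Lambda\tau\le1/2$, where $\Lambda$ is the largest total escape rate. The distribution $P_i^\alpha$ is stationary for this chain for every $\tau$. We denote the stationary chain by $z_n=(x_n,y_n)$, its trajectories by $z_m^n=(z_m,\ldots,z_n)$, and averages by angular brackets. The symbol $H$ stands for the ordinary Shannon entropy, without the factor $1/\tau$ included in \cite{hart14}.

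For $n\ge1$, the transfer entropy and its continuous time limit are defined as
\begin{equation}
T^n_{x\to y}\equiv\frac1\tau\Bigl[H(y_n|y_0^{n-1})-H(y_n|z_0^{n-1})\Bigr],
\qquad
\TE\equiv\lim_{\tau\to0}\lim_{n\to\infty}T^n_{x\to y}.
\label{defT}
\end{equation}
Since $z$ is Markovian and stationary,
\begin{equation}
\tau T^n_{x\to y}=H(y_n|y_0^{n-1})-H(y_1|z_0).
\label{Tn}
\end{equation}
Conditioning on a longer history cannot increase the first term. Therefore $T^n_{x\to y}\ge0$ is non-increasing in $n$, and the inner limit in (\ref{defT}) exists. The outer limit exists as well (\ref{a1}), although the bounds below hold for the upper and lower limits without this fact.

For the upper bound it suffices to evaluate $n=1$, as in \cite{hart14}. We write
\begin{equation}
\overline w_{ij}\equiv\frac{\sum_\alpha P_i^\alpha w_{ij}^\alpha}{\sum_\alpha P_i^\alpha},
\qquad
\TEbar\equiv\sum_{i,\alpha}\sum_{j\ne i}P_i^\alpha w_{ij}^\alpha\ln\frac{w_{ij}^\alpha}{\overline w_{ij}},
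\label{defTbar}
\end{equation}
together with $\lambda_i^\alpha\equiv\sum_{j\ne i}w_{ij}^\alpha$ and $\overline\lambda_i\equiv\sum_{j\ne i}\overline w_{ij}$. Separating the steps with and without a $y$ jump, we find
\begin{equation}
\tau T^1_{x\to y}=\Bigl\langle\ln\frac{P[y_1|z_0]}{P[y_1|y_0]}\Bigr\rangle
=\tau\TEbar+\sum_{i,\alpha}P_i^\alpha(1-\tau\lambda_i^\alpha)\ln\frac{1-\tau\lambda_i^\alpha}{1-\tau\overline\lambda_i}.
\label{T1}
\end{equation}
At $\tau=0$ the last sum vanishes, and so does its derivative $\sum_{i,\alpha}P_i^\alpha(\overline\lambda_i-\lambda_i^\alpha)$. Thus
\begin{equation}
T^n_{x\to y}\le T^1_{x\to y}=\TEbar+\Ord(\tau).
\label{upper}
\end{equation}

\section{Lower bound on the transfer entropy}
\label{sec4}

\subsection{Proof of $h_x\le\TE$}

By stationarity, $H(y_0^{n-1})=H(y_1^n)$. Consequently,
\begin{equation}
H(y_n|y_0^{n-1})=H(y_0^n)-H(y_1^n)=H(y_0|y_1^n)\ge H(y_0|z_1^n)=H(y_0|z_1).
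\label{key}
\end{equation}
The inequality comes from conditioning also on $x_1^n$. The last equality holds because, given $z_1$, the past of a Markov chain is independent of its future. Inserting (\ref{key}) in (\ref{Tn}) and using $H(z_0)=H(z_1)$, we obtain
\begin{equation}
\tau T^n_{x\to y}\ge H(y_0|z_1)-H(y_1|z_0)=H(x_1,y_0,y_1)-H(x_0,y_0,y_1)\equiv\Delta(\tau).
\label{triples}
\end{equation}
The right hand side involves a single time step.

We now compare the distributions of the two triples. When $y$ jumps, $x$ does not. For $j\ne i$, both triples therefore take the value $(\alpha,i,j)$ with the same probability $\tau P_i^\alpha w_{ij}^\alpha$, and these terms cancel in $\Delta$. Let $A_i^\alpha\equiv\sum_{j\ne i}P_j^\alpha w_{ji}^\alpha$ and $D_i^\alpha\equiv\sum_{j\ne i}P_i^\alpha w_{ij}^\alpha$ be the flows that arrive at and depart from $(\alpha,i)$ through $y$ jumps. The remaining values $(\alpha,i,i)$ have probability $P_i^\alpha-\tau A_i^\alpha$ for the first triple and $P_i^\alpha-\tau D_i^\alpha$ for the second. With $\eta(u)\equiv-u\ln u$, this gives
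\begin{equation}
\Delta(\tau)=\sum_{i,\alpha}\bigl[\eta(P_i^\alpha-\tau A_i^\alpha)-\eta(P_i^\alpha-\tau D_i^\alpha)\bigr].
\label{delta}
\end{equation}
This function is smooth near $\tau=0$, with $\Delta(0)=0$ and
\begin{equation}
\Delta'(0)=\sum_{i,\alpha}(A_i^\alpha-D_i^\alpha)(1+\ln P_i^\alpha)
=\sum_{i,\alpha}\sum_{j\ne i}P_i^\alpha w_{ij}^\alpha\ln\frac{P_j^\alpha}{P_i^\alpha}
=-h_y=h_x.
\label{deriv}
\end{equation}

Combining (\ref{upper}), (\ref{triples}) and (\ref{deriv}), we have shown that, for all sufficiently small $\tau$ and all $n\ge1$,
\begin{equation}
h_x-C\tau\le T^n_{x\to y}\le\TEbar+C\tau,
\label{uniform}
\end{equation}
where $C$ depends only on the rates and on the stationary distribution. Letting $n\to\infty$ and $\tau\to0$ yields $h_x\le\TE\le\TEbar$. Together with (\ref{thermo}), this proves (\ref{main}).

\subsection{Comparison with earlier proofs}

The proof in \cite{hart14} applies the log sum inequality to an auxiliary functional built from the distribution of $x$ given the history of $y$. The average of this functional must then be identified with $\TE$. Appendix~C of that paper does so by expanding history dependent probabilities in three separate cases, and the remainder has to stay small as $n\to\infty$. In \cite{chet19}, the inequality is the bipartite case of more general relations, which are formulated with further quantities, including a backward learning rate and a filtered transfer entropy. The proof above has no auxiliary rate to identify. The history is removed by the exact inequality (\ref{key}) before anything is expanded.

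The shortest route that we know of in the literature is to combine two identities of Ito, equations (17) and (18) of \cite{ito16}, whose derivations are given in the supplement to that paper. They are formulated for transition probabilities that factorize into an $x$ part and a $y$ part. The first writes the difference between the forward and backward directed information of a trajectory as a sum of single step terms. Such a term had appeared in \cite{ito15}, and in the stationary state it is the entropy difference in (\ref{triples}). The second relates this term to the information flow, up to $\Ord(\tau^2)$. Dropping the backward contribution and averaging over a long time then gives $h_x\le\TE$.

Our proof rests on the same mechanism, since the gap in (\ref{key}) is Ito's backward transfer entropy. The simplification lies in two places. First, the single line (\ref{key}) replaces the two directed informations, their additivity identity and the time average. It needs no factorization, so it applies directly to the chain that defines $\TE$, and it holds for each $n$. Second, the cancellation leading to (\ref{delta}) is exact, so that no term containing $\ln\tau$ has to be evaluated and one derivative finishes the proof.

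The ingredients of (\ref{key}) are classical. The identity $H(y_n|y_0^{n-1})=H(y_0|y_1^n)$ is a textbook exercise \cite{cove06}. The inequality is the first of Birch's lower bounds on the entropy rate of a function of a Markov chain \cite{birc62}, read backwards in time.

\section{Four state system}
\label{sec5}

It was found numerically in \cite{hart14} that the two branches of (\ref{main}) cannot be ordered. Here we prove this for the same model, with both time scales set to one. Let $x,y\in\{1,2\}$. The variable $x$ flips at rate $1-q_x$ if $x=y$ and at rate $q_x$ otherwise, and $y$ follows the same rule with $q_y$. We fix $0<q_x<1/2$ and vary $q_y\in(0,q_x]$. The stationary probabilities are $P_1^1=P_2^2=(q_x+q_y)/4$ and $P_1^2=P_2^1=1/2-P_1^1$, which lead to
\begin{equation}
-\sigma_x=\frac{q_x-q_y}{2}\ln\frac{1-q_x}{q_x},
\qquad
\sigma_y=\frac{q_x-q_y}{2}\ln\frac{1-q_y}{q_y}.
\end{equation}

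Far from equilibrium, for $q_y\to0$, the heat $\sigma_y$ diverges. On the other hand, all rates are at most one and each state has a single $y$ transition, so (\ref{defTbar}) gives $\TEbar\le\max\eta=1/e$. Hence $\TE<\sigma_y$ for small $q_y$.

Near equilibrium, for $q_y\to q_x$, we have $\sigma_y\to0$. We use the lower bound $\TE\ge K(z_{-1},y_0)$ from (\ref{Klower}) in \ref{a1}, with $\tau=1/4$. Given $z_{-1}$ and $y_0=y_{-1}$, both values of $x_0$ have positive probability, and they give the different flip rates $q_y$ and $1-q_y$ for $y$. As $\eta$ is strictly concave, the definition (\ref{defK}) shows that $K(z_{-1},y_0)>0$, also at $q_y=q_x$. This quantity is a finite sum that is continuous in $q_y$. Hence $\TE>\sigma_y$ for $q_y$ close to $q_x$.

\section{Conclusion}
\label{sec6}

We have proved the inequalities (\ref{main}) of Hartich, Barato and Seifert for stationary bipartite jump processes with finitely many states. In the step $h_x\le\TE$, each assumption has a clear role. Stationarity turns the prediction of the last state of $y$ into the retrodiction of the first. The Markov property bounds this retrodiction by a single time step. The bipartite structure makes the jump terms of that step cancel. The resulting bounds (\ref{uniform}) are uniform in the length of the history, and so they do not depend on the order in which the limits are taken.

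\appendix
\renewcommand{\thesection}{Appendix~\Alph{section}}

\section{Transfer entropy in continuous time}
\label{a1}

We show that the limit $\tau\to0$ in (\ref{defT}) exists, and we derive the bound used in Sec.~\ref{sec5}. General treatments of transfer entropy in continuous time, including its expression through conditional jump rates, can be found in \cite{spin17,coop19}.

Extend the stationary chain to negative times. Let $r_j\equiv w^{x_0}_{y_0j}$ for $j\ne y_0$, and $r_j\equiv0$ for $j=y_0$. For a random variable $V$ define
\begin{equation}
K(V)\equiv\sum_j\bigl\langle\eta(\langle r_j|V\rangle)-\eta(r_j)\bigr\rangle,
\label{defK}
\end{equation}
where $\langle\,\cdot\,|V\rangle$ is the conditional average. By Jensen's inequality, $K(V)$ is non-negative and does not increase when more information is included in $V$. Note that $K(y_0)=\TEbar$.

With $r\equiv\sum_jr_j$ and $\hat r\equiv\langle r|y_{-m}^0\rangle$, the separation used in (\ref{T1}) gives
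\begin{equation}
T^{m+1}_{x\to y}=K(y_{-m}^0)+\frac1\tau\Bigl\langle(1-\tau r)\ln\frac{1-\tau r}{1-\tau\hat r}\Bigr\rangle
=K(y_{-m}^0)+\Ord(\tau).
\label{TK}
\end{equation}
The error is uniform in $m$, because $0\le r,\hat r\le\Lambda$ and $\langle r\rangle=\langle\hat r\rangle$. As $m\to\infty$, $K(y_{-m}^0)$ decreases to a limit $K_\tau\le\TEbar$.

Now take $\tau'<\tau$. Toss coins with probability $\tau'/\tau$ for heads, independently of each other and of $z$, and let $S_k$ be the number of heads in the first $k$ tosses. The process $z'_{-k}\equiv z_{-S_k}$ makes a step of the original chain with probability $\tau'/\tau$ and otherwise waits. It is therefore the stationary chain with time step $\tau'$, and $z'_0=z_0$. Its history $(y'_{-m},\ldots,y'_0)$ is a function of $y_{-m}^0$ and the coins, so
\begin{equation}
K(y'_{-m},\ldots,y'_0)\ge K(y_{-m}^0,S_1,\ldots,S_m)=K(y_{-m}^0).
\end{equation}
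Thus $K_{\tau'}\ge K_\tau$. By (\ref{TK}), the limit $\TE$ exists and equals $\sup_\tau K_\tau$.

Finally, the Markov property gives $K(y_{-m}^0)\ge K(z_{-m}^{-1},y_0)=K(z_{-1},y_0)$ for $m\ge1$. For every time step with $\Lambda\tau\le1/2$ we conclude that
\begin{equation}
\TE\ge K(z_{-1},y_0).
\label{Klower}
\end{equation}

\section{Integral fluctuation relation}
\label{a2}

The cancellation of jump terms also shortens the identification of the functional in the fluctuation relation of \cite{hart14}. Fix a history $Y\equiv y_0^{n-1}$ with $y_{n-1}=i$. Let $\pi_\alpha\equiv P[x_{n-1}=\alpha|Y]$ and $\pi'_\alpha\equiv P[x_n=\alpha|Y]$. For a step from $z_{n-1}=(\alpha,i)$ to $z_n=(\beta,j)$, which has transition probability $W_{ij}^{\alpha\beta}$, the functionals of \cite{hart14} are
\begin{equation}
\hat\sigma_x\equiv\ln\frac{W_{ij}^{\alpha\beta}}{W_{ij}^{\beta\alpha}},
\qquad
\hat T_{x\to y}\equiv\ln\frac{\pi_\alpha}{\pi'_\beta}.
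\end{equation}
As in that paper, normalization gives
\begin{equation}
\bigl\langle e^{-\hat\sigma_x-\hat T_{x\to y}}\bigr\rangle
=\Bigl\langle\sum_{\alpha,\beta,j}\pi'_\beta W_{ij}^{\beta\alpha}\Bigr\rangle=1.
\end{equation}
The first equality assumes that $\pi_\alpha W_{ij}^{\alpha\beta}>0$ whenever $\pi'_\beta W_{ij}^{\beta\alpha}>0$. This condition is implicit in \cite{hart14} and holds, for example, if all rates $w_i^{\alpha\beta}$ and $w_{ij}^\alpha$ are positive. Without it the exponential average is at most one. What follows does not use the condition.

We have $\langle\hat T_{x\to y}\rangle=H(x_n|Y)-H(x_{n-1}|Y)$. Both entropies are non-increasing in $n$ and hence converge. In particular, $\delta_n\equiv H(x_{n-1}|y_0^{n-1})-H(x_n|y_0^n)\to0$. Applying the chain rule to $\tau T^n_{x\to y}=H(y_n|Y)-H(y_n|x_{n-1},Y)$ yields
\begin{equation}
\tau T^n_{x\to y}=\delta_n+H(x_n,y_n|Y)-H(x_{n-1},y_n|Y).
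\end{equation}
The terms with $y_n\ne y_{n-1}$ cancel as in (\ref{delta}), leaving
\begin{equation}
\tau T^n_{x\to y}-\langle\hat T_{x\to y}\rangle-\delta_n
=\Bigl\langle\sum_\alpha\bigl[g_\alpha(\pi'_\alpha)-g_\alpha(\pi_\alpha)\bigr]\Bigr\rangle,
\qquad
g_\alpha(u)\equiv\eta(u-\tau\lambda_i^\alpha\pi_\alpha)-\eta(u).
\label{remainder}
\end{equation}

If $\pi_\alpha=0$, then $g_\alpha=0$. Otherwise, consider $u-\tau\lambda_i^\alpha\pi_\alpha$ at $u=\pi_\alpha$ and at $u=\pi'_\alpha$. In both cases it is the probability, given $Y$, of an event that contains $z_{n-1}=z_n=(\alpha,i)$, so it is at least $(1-\Lambda\tau)\pi_\alpha\ge\pi_\alpha/2$. Between these two values of $u$ we therefore have
\begin{equation}
0\le\frac{dg_\alpha}{du}=\ln\Bigl(1+\frac{\tau\lambda_i^\alpha\pi_\alpha}{u-\tau\lambda_i^\alpha\pi_\alpha}\Bigr)\le2\Lambda\tau.
\end{equation}
Moreover, $\sum_\alpha|\pi'_\alpha-\pi_\alpha|\le2P[x_n\ne x_{n-1}|Y]\le2\Lambda\tau$. The average in (\ref{remainder}) is thus at most $4\Lambda^2\tau^2$ in absolute value, for every $n$. This proves
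\begin{equation}
\lim_{\tau\to0}\lim_{n\to\infty}\frac1\tau\langle\hat T_{x\to y}\rangle=\TE.
\end{equation}

\end{document}
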